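# The Minimax Regret of Semi-Parametric Contextual Bandits with Responsive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-parametric contextual bandit models the reward of each of $L$ arms as a shared linear function of $d$ evolving features plus a bias of that arm. If the features evolve independently of the rewards, the two parts cost about $\sqrt{dT}$ and $\sqrt{LT}$ in regret, and these costs add. However, features such as recent click counts respond to past rewards. In this paper, we prove that the minimax regret with such features is
$$\left(d^{1/2}L^{1/4}+d^{1/6}L^{1/2}\right)\sqrt T$$
up to logarithmic factors, for all $T\ge d(d+L)$. The two costs therefore cannot be separated. The second term is unavoidable even if the features of each arm respond only to its own record. The upper bound rests on a new estimator, which centers the features at moving averages and greatly reduces the effect of the biases on the confidence radius. The optimal algorithm takes exponential time. A version with $O(Ld^2)$ operations per step has regret $\tilde O((d+d^{1/4}L^{1/2})\sqrt T)$.

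## 1 Introduction

In a multi-armed bandit problem, an agent learns the value of its options only by trying them, and every trial of a poor option costs reward. Recommendation and advertising systems face this problem with very many items.

Three kinds of model are in common use. Classic bandits give every arm its own mean and share nothing between arms. Linear contextual bandits share one parameter, and fail when the features omit part of an item's quality. Semi-parametric bandits add a bias for every arm to the shared linear part. Peng *et al.* [2019] introduced the version with evolving features and stated a regret bound of $\tilde O(\sqrt{dT}+\sqrt{LT})$. Their argument uses the independence construction of Auer [2002], which needs features that do not depend on past rewards. However, their motivating features are statistics of user behaviour, which are typically computed from past rewards. We call such features *responsive*.

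In this paper, we determine the minimax regret with responsive features. The table lists the coefficient of $\sqrt T$ for $L\ge d$, without logarithmic factors.

| | General $L\ge d$ | $L=d^{4/3}$ | $L=d^2$ |
|---|---|---|---|
| Features fixed in advance | $L^{1/2}$ | $d^{2/3}$ | $d$ |
| Responsive, earlier lower bounds | $d^{3/4}+L^{1/2}$ | $d^{3/4}$ | $d$ |
| **Responsive, minimax (this paper)** | $d^{1/2}L^{1/4}+d^{1/6}L^{1/2}$ | $d^{5/6}$ | $d^{7/6}$ |
| Responsive, earlier methods | $\min\{L^{3/4},(dL)^{1/2}\}$ | $d$ | $d^{3/2}$ |

The second row is the sum of the costs of the two parts taken separately. The true rate is polynomially larger, because uncertainty about the biases can conceal the shared parameter. This effect persists as the number of arms grows: for every $L\ge d^{4/3}$, responsiveness multiplies the regret by $d^{1/6}$, up to logarithmic factors.

## 2 Related Work

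Three lines of work are relevant.

Firstly, arm biases appear in the hybrid model of Li *et al.* [2010] and in later work on misspecified and semi-parametric bandits [Ghosh *et al.*, 2017; Ou *et al.*, 2019; Peng *et al.*, 2019]. For features fixed in advance, the method of Chu *et al.* [2011] in dimension $d+L$ gives the additive rate. Das and Sinha [2024] analyze hybrid models under a diversity assumption on the features.

Secondly, linear bandits with responsive features have regret $\tilde O(d\sqrt T)$ [Abbasi-Yadkori *et al.*, 2011] and $\tilde O(\sqrt{dLT})$ [Foster and Rakhlin, 2020]. The closest work is Jin [2026]. Without biases, it proves that the minimax rate is $\min\{L,d\}^{1/4}\sqrt{dT}$ for polynomially many arms. For $L\le d$ our rate is Jin's, and our contribution concerns $L>d$. There, treating the biases as extra coordinates turns Jin's upper bound into $L^{3/4}\sqrt T$. Using the index of Peng *et al.* with the usual self-normalized radius $\sqrt{d+L}$ gives order $\sqrt{dLT}$.

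We take three devices from Jin: enumerating repairs to an estimator, combining the repaired estimators by EXP4-IX [Neu, 2015] with a bonus, and hiding a good arm among Gaussian features in successive phases. The new parts are the estimator of Lemma 5.1 and the concealment through the biases in Lemmas 6.2 and 6.3.

Thirdly, our model is a fixed-effects panel with predetermined regressors; see Bonhomme [2025] for a survey. In such panels, centering at arm averages gives biased estimates [Nickell, 1981], and the usual instruments are weak when the regressors resemble random walks [Blundell and Bond, 1998]. Our lower bounds exploit these effects. Deviations from a moving average resemble the IVX instruments of Kostakis *et al.* [2015], which Liao *et al.* [2024] study asymptotically in panels. Our potential extends the least-squares recursion of Lai and Wei [1982]. Choosing an update so that cross terms cancel is a familiar idea in adaptive control [Narendra and Annaswamy, 1989].

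## 3 Semi-Parametric Contextual Bandit with Responsive Features

There are $L\ge2$ arms and $T$ steps. An environment fixes a slope $\theta^*\in\mathbb R^d$, biases $b^*\in\mathbb R^L$ and a feature rule, all unknown to the agent. At step $t$ the agent sees $x_{t,a}\in\mathbb R^d$ for every $a\in[L]$, pulls an arm $a_t$, and receives
$$y_t=w^*_{t,a_t}+\eta_t,\qquad w^*_{t,a}=\langle\theta^*,x_{t,a}\rangle+b^*_a .$$
We assume
$$\|\theta^*\|_2\le1,\qquad\|x_{t,a}\|_2\le1,\qquad|b^*_a|\le1. \tag{1}$$
Let $\mathcal H_t$ contain everything that happens before $a_t$ is drawn, including the current features. The noise satisfies $\mathbb E[e^{\lambda\eta_t}\mid\mathcal H_t,a_t]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

The feature rule is any function, possibly randomized, of the past pulls and rewards. It is chosen together with $(\theta^*,b^*)$ and may depend on them. A rule is *local* if $x_{t,a}$ depends only on $t$, on the past pull times and rewards of arm $a$, and on quantities drawn before the first step.

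The regret and the minimax regret are
$$\mathrm R(T)=\mathbb E\sum_{t=1}^T\left(\max_aw^*_{t,a}-w^*_{t,a_t}\right),\qquad \mathrm R^*(d,L,T)=\inf_{\text{agent}}\ \sup_{\text{environment}}\mathrm R(T).$$
We write $\|x\|_V^2=x^\top Vx$ and
$$\Gamma=d^{1/2}L^{1/4}+d^{1/6}L^{1/2},\qquad\iota=2\ln(2LT).$$
All implied constants are absolute.

## 4 Moving-Average UCB Framework

Our framework, Moving-Average UCB (MAUCB), uses an index of the same form as that of Peng *et al.* [2019]. Its averages put most of their weight on the latest $1/m$ fraction of an arm's pulls. The parameters are integers $m\ge16$ and $h\ge0$, and a width $\kappa>0$.

The agent first pulls every arm $16m$ times. This warm-up costs at most $4\min\{T,16mL\}\le16\sqrt{mLT}$. We may therefore assume $T>16mL$, and in Sections 4 and 5 the index $t$ ranges over the later steps.

Let $s_a$ count the pulls of arm $a$ so far. After the warm-up, $\bar x_a$ and $\bar y_a$ are the ordinary averages of its features and rewards over its pulls, and $V=128m\,I$. At step $t$ put $z_{t,a}=x_{t,a}-\bar x_a$. If the agent then pulls $a$ for the $j$-th time, it sets
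$$\bar x_a\leftarrow\bar x_a+\frac mjz_{t,a},\qquad \bar y_a\leftarrow\bar y_a+\frac mj(y_t-\bar y_a),\qquad V\leftarrow V+z_{t,a}z_{t,a}^\top. \tag{2}$$
Define the *level* of arm $a$ as $c_a=\langle\theta^*,\bar x_a\rangle+b^*_a$, so that
$$w^*_{t,a}=c_a+\langle\theta^*,z_{t,a}\rangle. \tag{3}$$
Let $V_t$ be the value of $V$ at the start of step $t$. The two confidence widths are
$$\alpha_t(a)=\sqrt{2m\iota/s_a},\qquad\gamma_t(a)=\kappa\|z_{t,a}\|_{V_t^{-1}}.$$

Put $q_t=\|z_{t,a_t}\|^2_{V_{t+1}^{-1}}$. Then $q_t=1-\det V_t/\det V_{t+1}\le\ln(\det V_{t+1}/\det V_t)$. Since $\|z_{t,a}\|_2\le2$, we get
$$q_t\le\frac1{32m},\qquad\sum_tq_t\le d\iota,\qquad\|z_{t,a_t}\|^2_{V_t^{-1}}=\frac{q_t}{1-q_t}\le2q_t. \tag{4}$$

**Lemma 4.1.** *With probability at least $1-1/T$, the following all hold:*

1. *$|\bar y_a-c_a|\le\alpha_t(a)$ for every arm at every step;*
2. *$(\bar y_a-c_a)^2\le2\iota/(16m)$ for every arm at the end of the warm-up;*
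3. *$\eta_t^2\le2\iota$ at every step.*

*Proof.* After $j$ pulls, $\bar y_a-c_a$ is a weighted sum of the noises at those pulls, with deterministic weights. Let $v_j$ be the sum of the squared weights. Then $v_{16m}=1/(16m)$. If $v_{j-1}\le m/(j-1)$, then
$$v_j=\left(1-\frac mj\right)^2v_{j-1}+\frac{m^2}{j^2}\le\left(1-\frac mj\right)\frac mj+\frac{m^2}{j^2}=\frac mj .$$
Set the noise of a pull that never occurs to zero. The exponential supermartingale shows that the weighted sum exceeds $\sqrt{2v_j\iota}$ in absolute value with probability at most $2e^{-\iota}$. The same bound holds for the event $|\eta_t|>\sqrt{2\iota}$. A union bound over at most $3LT$ events finishes the proof. □

The framework takes a finite family $\Pi$ of slope estimators with $\ln|\Pi|\le h\iota$. Estimator $\pi$ supplies $\hat\theta^\pi_t$ before the pull, and recommends an arm $a^\pi_t$ maximizing
$$U^\pi_t(a)=\bar y_a+\langle\hat\theta^\pi_t,z_{t,a}\rangle+\alpha_t(a)+\gamma_t(a).$$
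We call $\pi$ *accurate* if
$$|\langle\hat\theta^\pi_t-\theta^*,z_{t,a}\rangle|\le\gamma_t(a)\quad\text{for all }t,a. \tag{5}$$
Let $\beta_t(a)=\min\{4,\,2\alpha_t(a)+2\gamma_t(a)\}$ and $\phi_t(a)=w^*_{t,a}+\beta_t(a)\in[-2,6]$.

**Lemma 4.2.** *On the event of Lemma 4.1, an accurate $\pi$ satisfies $\max_aw^*_{t,a}\le\phi_t(a^\pi_t)$ for all $t$.*

*Proof.* By (3) and (5), $w^*_{t,a}\le U^\pi_t(a)\le w^*_{t,a}+2\alpha_t(a)+2\gamma_t(a)$. Now use that $a^\pi_t$ maximizes $U^\pi_t$ and that expected rewards differ by at most $4$. □

The estimators are combined by exponential weights. Put $M=6+\sqrt{2\iota}$ and $\epsilon=\sqrt{(h+1)\iota/(LT)}$, and let clip denote projection onto $[-M,M]$.

**Algorithm 1** MAUCB

> // Initialization
> Run the warm-up, and set $W_\pi\leftarrow1$ for all $\pi\in\Pi$.
>
> **for** each remaining step $t$ **do**
>
> > // Compute UCB
> > Observe the features, and compute $a^\pi_t$ for all $\pi$.
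> >
> > // Recommend and observe
> > Set $p_t(a)\leftarrow\sum_{\pi:\,a^\pi_t=a}W_\pi\big/\sum_\pi W_\pi$. Pull $a_t\sim p_t$ and observe $y_t$.
> >
> > // Update statistics
> > Set $\ell_t\leftarrow\big(M-\mathrm{clip}(y_t+\beta_t(a_t))\big)/(2M)$.
> > Set $\hat\ell_t(a)\leftarrow\ell_t1\{a_t=a\}/(p_t(a)+\epsilon)$ for all $a$.
> > Set $W_\pi\leftarrow W_\pi\exp(-\epsilon\hat\ell_t(a^\pi_t))$ for all $\pi$.
> > Apply (2), increase $s_{a_t}$ by one, and update the estimators.

**Lemma 4.3.** *Suppose that, with probability at least $1-2/T$, the event of Lemma 4.1 holds and some $\pi\in\Pi$ is accurate. This $\pi$ may depend on the whole run. Then*
$$\mathrm R(T)=O\left(\iota\sqrt{(m+h)LT}+\kappa\sqrt{dT\iota}\right).$$

*Proof.* For $p_t(a)>0$, which includes every recommended arm, let $\bar\ell_t(a)=\mathbb E[\ell_t\mid\mathcal H_t,a_t=a]$. The exponential-weights inequality for nonnegative losses gives, for every $\pi$,
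$$\sum_{t,a}p_t(a)\hat\ell_t(a)\le\sum_t\hat\ell_t(a^\pi_t)+\frac{\ln|\Pi|}\epsilon+\frac\epsilon2\sum_{t,a}p_t(a)\hat\ell_t(a)^2 .$$
Since $\ell_t\in[0,1]$,
$$\mathbb E\Big[\bar\ell_t(a_t)-\sum_ap_t(a)\hat\ell_t(a)\Big]\le\epsilon L,\qquad\mathbb E\sum_ap_t(a)\hat\ell_t(a)^2\le L.$$
The inequality $x/(1+x)\le\ln(1+x)$ gives $e^{\epsilon\hat\ell_t(a)}\le1+\epsilon\ell_t1\{a_t=a\}/p_t(a)$. The conditional mean of the right side is at most $e^{\epsilon\bar\ell_t(a)}$. Hence $\exp\big(\epsilon\sum_t(\hat\ell_t-\bar\ell_t)(a^\pi_t)\big)$ has mean at most one for each $\pi$. By Jensen's inequality,
$$\mathbb E\max_\pi\sum_t(\hat\ell_t-\bar\ell_t)(a^\pi_t)\le\frac{\ln|\Pi|}\epsilon .$$
Together these bounds give
$$\mathbb E\max_\pi\sum_t\left(\bar\ell_t(a_t)-\bar\ell_t(a^\pi_t)\right)\le\frac{2\ln|\Pi|}\epsilon+\frac32\epsilon LT\le\frac72\sqrt{(h+1)\iota LT}.$$

Clipping has little effect, because
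$$|M-2M\bar\ell_t(a)-\phi_t(a)|\le\int_{\sqrt{2\iota}}^\infty2e^{-s^2/2}\,ds\le\frac1T .$$
Therefore $X=\max_\pi\sum_t(\phi_t(a^\pi_t)-\phi_t(a_t))$ satisfies $\mathbb EX=O(\iota\sqrt{(h+1)LT})$.

On the event in the hypothesis, Lemma 4.2 bounds the regret after the warm-up by $X+\sum_t\beta_t(a_t)$. Off that event, the same bound holds after adding $12T$, which contributes at most $24$ in expectation. Finally, Cauchy–Schwarz and (4) give
$$\sum_t\alpha_t(a_t)\le2\sqrt{2m\iota LT},\qquad\sum_t\gamma_t(a_t)\le\kappa\sqrt{2d\iota T}.$$
Adding the cost of the warm-up proves the claim. □

## 5 Linear Parametric Implementation

We now construct the slope estimators. The moving average $\bar y_a$ is precise enough for the index but too noisy for our analysis of the slope. We therefore keep a second estimate $\hat c_a$ of each level. It follows the predicted movement of $c_a$ at the fast rate $m/j$, and absorbs noise only at the slow rate $1/j$.

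After the warm-up, set $\hat\theta=0$ and $\hat c_a=\bar y_a$. Suppose step $t$ is the $j$-th pull of arm $a$, and write $z=z_{t,a}$. The update is
$$r=y_t-\hat c_a-\langle\hat\theta,z\rangle,\qquad\hat c_a\leftarrow\hat c_a+\frac mj\langle\hat\theta,z\rangle+\frac rj,\qquad\hat\theta\leftarrow\hat\theta+rV_{t+1}^{-1}z, \tag{6}$$
with the old $\hat\theta$ and $\hat c_a$ on all right sides. We measure the error by
$$\Phi=\|\hat\theta-\theta^*\|_V^2+\frac1m\sum_as_a(\hat c_a-c_a)^2 .$$
The factor $1/m$ will reduce the contribution of the biases from $L$ to $L/m$.

**Lemma 5.1.** *Let $f=\langle\hat\theta-\theta^*,z\rangle$, $e=\hat c_a-c_a$ and $g_t=f+e/m$, all evaluated before the update. From any state $(\hat\theta,\hat c)$, the updates (2) and (6) increase $\Phi$ by at most*
$$2\eta_tg_t-\frac{g_t^2}4+2\eta_t^2\left(q_t+\frac1{mj}\right).$$

*Proof.* We drop the index $t$. By (3), $r=\eta-e-f$. The first term of $\Phi$ changes by
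$$f^2+2rf+qr^2=-f^2-2ef+2\eta f+qr^2. \tag{7}$$
By (2), $c_a$ increases by $(m/j)\langle\theta^*,z\rangle$, so $e$ becomes $e+(mf+r)/j$. Also $s_a$ goes from $j-1$ to $j$. The second term of $\Phi$ therefore changes by
$$\frac1m\left(e^2+2e(mf+r)+\frac{(mf+r)^2}j\right)=2ef+\frac{2\eta e-e^2-2ef}m+\frac{(mf+r)^2}{mj}. \tag{8}$$
The terms $\mp2ef$ in (7) and (8) cancel. With $S=f^2+e^2/m$, the total change is
$$-S+2\eta g-\frac{2ef}m+qr^2+\frac{(mf+r)^2}{mj}.$$

We bound the last three terms. Since $m\ge16$, we have $2|ef|/m\le S/\sqrt m\le S/4$. By Cauchy–Schwarz, $(e+f)^2\le(m+1)S\le2mS$, so (4) gives
$$qr^2\le2q\eta^2+4mqS\le2q\eta^2+S/8 .$$
Similarly, $mf+r=\eta+(m-1)f-e$ and $((m-1)f-e)^2\le((m-1)^2+m)S\le m^2S$. Since $j>16m$,
$$\frac{(mf+r)^2}{mj}\le\frac{2\eta^2}{mj}+\frac{2mS}j\le\frac{2\eta^2}{mj}+\frac S8 .$$
The multiples of $S$ sum to $-S/2$. This is at most $-g^2/4$, because $g^2\le(1+1/m)S\le2S$. □

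Next we add repairs, following Jin [2026]. The *repair* $(t,a,\pm)$ is the operation
$$\hat\theta\leftarrow\hat\theta\pm\kappa\,V_t^{-1}z_{t,a}\big/\|z_{t,a}\|_{V_t^{-1}},$$
performed at step $t$ before recommending. It does nothing if $z_{t,a}=0$. Let $\Pi$ be the set of lists of at most $h$ repairs. Each $\pi\in\Pi$ runs its own copy of (6) on the common data, and at each step performs the repairs listed for that step in order. We have $|\Pi|\le(2LT+1)^h$, so $\ln|\Pi|\le h\iota$. Set
$$B=128m+8\iota^2\left(d+\frac Lm\right),\qquad\kappa^2=\frac B{h+1}. \tag{9}$$

**Lemma 5.2.** *However the arms are chosen after the warm-up, with probability at least $1-2/T$ the event of Lemma 4.1 holds and some $\pi\in\Pi$ is accurate.*

*Proof.* For the analysis, run one more copy of (6) that knows $\theta^*$. At each step, while some arm violates the inequality in (5), this copy repairs the first such arm, with the sign opposite to the error. A repair changes $\Phi$ by
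$$\kappa^2-2\kappa\frac{|\langle\hat\theta-\theta^*,z_{t,a}\rangle|}{\|z_{t,a}\|_{V_t^{-1}}}<-\kappa^2 .$$
Since $\Phi\ge0$, the loop ends at every step, and the copy is accurate.

Its variable $g_t$ is determined by $(\mathcal H_t,a_t)$. Thus $\exp\sum_{\tau\le t}(\eta_\tau g_\tau/4-g_\tau^2/32)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}\ge1-1/T$,
$$\sum_{\tau\le t}\left(2\eta_\tau g_\tau-g_\tau^2/4\right)\le8\iota\quad\text{for all }t.$$
Assume this and the event of Lemma 4.1. Initially $\Phi\le128m+2L\iota/m$. The sum of $1/(mj)$ over all updates is at most $L\iota/m$. By Lemma 5.1 and (4), at any time the initial value plus the net change from updates is at most
$$128m+\frac{2L\iota}m+8\iota+4\iota^2\left(d+\frac Lm\right)\le B, \tag{10}$$
where we used $\iota\ge2$. An $(h+1)$-th repair would give $\Phi<B-(h+1)\kappa^2=0$, which is impossible. So the list of repairs belongs to $\Pi$, and the estimator with this list has the same trajectory as the copy. □

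### 5.1 Regret Analysis

**Theorem 5.1.** *In every environment of Section 3, MAUCB with the family $\Pi$ and the width (9) satisfies*
$$\mathrm R(T)=O\left(\iota^{3/2}\sqrt T\sqrt{(m+h)L+\frac{d\,(d+m+L/m)}{h+1}}\right). \tag{11}$$
*In particular, $h=m=16\lceil d^{1/3}+d/\sqrt L\rceil$ gives $\mathrm R(T)=O(\iota^{3/2}\,\Gamma\sqrt T)$.*

*Proof.* Lemmas 4.3 and 5.2 give (11). For $h=m$, the expression under the last root is $O(mL+d^2/m+d+dL/m^2)$. For the stated $m$, each term is $O(d\sqrt L+d^{1/3}L)$. □

### 5.2 Online Optimization

The family $\Pi$ is exponentially large in $h$. For $h=0$ it has one member, and MAUCB is a deterministic UCB rule. Maintaining $V^{-1}$ by the Sherman–Morrison formula, an update costs $O(d^2)$ operations and all indices together cost $O(Ld^2)$.

**Theorem 5.2.** *With $h=0$ and $m=16\lceil\sqrt d\rceil$, MAUCB satisfies*
$$\mathrm R(T)=O\left(\iota^{3/2}\left(d+d^{1/4}L^{1/2}\right)\sqrt T\right).$$

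*Proof.* Substitute these values in (11). □

For $L\ge d^{3/2}$, this bound exceeds that of Theorem 5.1 by a factor $O(d^{1/12})$.

For $h=0$ and any $m\ge16$, inequality (10) also gives a confidence ellipsoid: $\|\hat\theta_t-\theta^*\|^2_{V_t}\le B$ for all $t$, with probability at least $1-2/T$. Its squared radius is $\tilde O(d+m+L/m)$, although the model has $d+L$ parameters.

## 6 Lower Bounds

In this section the noise is standard Gaussian, and auxiliary symbols are defined afresh. We divide time into $m\le T$ phases of $n=\lfloor T/m\rfloor$ steps. Features are constant within a phase and zero in any leftover steps.

An *$(m,\Delta)$-scheme* is a random choice of $(\theta^*,b^*)$ together with such a feature rule, where $n\Delta^2\le L/48$ and the following conditions hold for every deterministic agent.

**(S1)** With probability at least $15/16$, the constraints (1) hold throughout.

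**(S2)** Each phase has a σ-field $\mathcal K$ and an index $J$, both determined before its first pull, and an event $E\in\mathcal K$ with $\mathbb P(E)\ge3/8$. The field $\mathcal K$ contains all that the agent has seen, including the features of this phase. On $E$:

- given $\mathcal K$, the index $J$ is uniform on a $\mathcal K$-measurable set $\mathcal A$ of at least $L/2$ arms;
- the vector of expected rewards is $\mu+D^J$, where $\mu$ and $(D^j)_{j\in\mathcal A}$ are $\mathcal K$-measurable;
- for all $a\in[L]$ and $j\in\mathcal A$,
$$|\mu_a|\le\frac\Delta8,\qquad\left|D^j_a-\Delta1\{a=j\}\right|\le\frac\Delta8,\qquad\sum_{j\in\mathcal A}(D^j_a)^2\le3\Delta^2. \tag{12}$$

**Lemma 6.1.** *If $L\ge8$ and an $(m,\Delta)$-scheme exists, then $\mathrm R^*(d,L,T)\ge T\Delta/32$. If its rule is local, the bound holds for local rules.*

*Proof.* We bound the regret averaged over the scheme, so we may fix the agent's randomness. Consider one phase and condition on $\mathcal K$, within $E$. Let $P_j$ and $P_0$ be the laws of the phase under the means $\mu+D^j$ and $\mu$. Let $n_a$ count the pulls of $a$ in the phase. By the chain rule and (12),
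$$\frac1{|\mathcal A|}\sum_{j\in\mathcal A}\mathrm{KL}(P_0\|P_j)=\frac1{2|\mathcal A|}\sum_a\mathbb E_0[n_a]\sum_{j\in\mathcal A}(D^j_a)^2\le\frac{3n\Delta^2}L\le\frac1{16}.$$
The inequalities of Pinsker and Jensen give $\mathbb E[n_J\mid\mathcal K]/n\le1/|\mathcal A|+\sqrt{1/32}\le1/2$.

Let $N$ count the steps with $a_t\ne J$ in phases whose event $E$ occurs. Then $N\le mn$ and $\mathbb EN\ge3mn/16$. If $F$ is the event in (S1), then $\mathbb E[N1_F]\ge mn/8\ge T/16$. By (12), each counted step costs at least $\Delta/2$.

Now modify the rule by displaying zero in place of any feature of norm above one. This preserves locality and changes nothing on $F$. For parameters satisfying (1), the modified rule defines a valid environment. Regret is nonnegative and $F$ implies that the parameters are valid, so the supremum over these environments is at least $T\Delta/32$. □

Both of our schemes have a scale $\sigma$, and we put $\rho=\sigma/(4\sqrt m)$. If $\tau^2\ge\sigma^2/2$, then $\tau^2-\rho^2\ge\sigma^2/4$, and so
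$$\frac1{\tau^2-\rho^2}=\frac1{\tau^2}+\frac{\rho^2}{\tau^2(\tau^2-\rho^2)}\le\frac1{\tau^2}+\frac1{2m\sigma^2}. \tag{13}$$
In each phase, $s_a$ denotes the number of pulls of arm $a$ before the phase, and
$$\mathcal A=\{a:s_a\le2T/L\}.$$
Thus $|\mathcal A|\ge L/2$.

We use two standard facts. A standard Gaussian $\zeta\in\mathbb R^k$ satisfies $\mathbb P(|\|\zeta\|_2-\sqrt k|>1+u)\le2e^{-u^2/2}$. Also, the Gaussian posterior update remains valid when each measurement is chosen as a function of the data already conditioned on.

### 6.1 Lower Bound with Many Arms

The idea is as follows. The mean of a typical arm is known only to within $\sigma\asymp\sqrt{L/T}$. A change of features reveals nothing about the slope if its effect cancels part of this estimation error. There is room for $m$ such changes of size $\sigma/\sqrt m$.

Each change uses $d/m$ fresh coordinates. One hidden arm moves exactly along the slope, and so gains $\sqrt{d/m}$ times as much, namely $\sigma\sqrt d/m$. A gain of $\sigma\sqrt m$ takes a whole phase to find. The two quantities agree when $m^3=d$.

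**Lemma 6.2.** *There is an absolute constant $C_0$ such that, if $L\ge8$, $d\ge C_0\ln^3L$ and $T\ge dL$, then*
$$\mathrm R^*(d,L,T)\ge\frac1{256}\sqrt{\lfloor d^{1/3}\rfloor LT},$$
*even for local rules.*

*Proof.* Put
$$m=\lfloor d^{1/3}\rfloor,\qquad\sigma^2=\frac L{4T},\qquad\Delta=\rho m=\frac18\sqrt{\frac{mL}T}.$$
Then $n\Delta^2\le L/64$. Take $m$ disjoint blocks of $m^2$ coordinates, and set all other coordinates to zero. Draw independent uniform unit vectors $v_1,\dots,v_m\in\mathbb R^{m^2}$ and independent $b^*_a\sim\mathcal N(0,\sigma^2)$. Let $\theta^*=m^{-1/2}(v_1,\dots,v_m)$.

In phase $i$ the rule draws an index $J_i$ uniformly from $[L]$, and vectors $\zeta_{i,a}$ specified below. It writes $\rho\sqrt m\,\zeta_{i,a}$ into block $i$ of arm $a$, which was zero before. This entry stays in all later phases, except that block $i$ of arm $J_i$ is reset to zero when phase $i$ ends. The expected reward of $a$ in phase $i$ is therefore
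$$\nu_{i,a}+\rho\langle v_i,\zeta_{i,a}\rangle,\qquad\text{where}\quad\nu_{i,a}=b^*_a+\rho\sum_{i'<i:\ J_{i'}\ne a}\langle v_{i'},\zeta_{i',a}\rangle .$$

*The invariant.* Let $\mathcal G_i$ be generated by the observations before phase $i$ and by $(v_{i'},J_{i'})_{i'<i}$. We maintain that, given $\mathcal G_i$, the variables $\nu_{i,1},\dots,\nu_{i,L},v_i,\dots,v_m$ are independent, these $v$'s are uniform, and
$$\nu_{i,a}\sim\mathcal N(\hat\nu_a,\tau_a^2),\qquad\frac1{\tau_a^2}\le\frac1{\sigma^2}\left(1+\frac{i-1}{2m}\right)+s_a. \tag{14}$$
This holds for $i=1$. Fix a phase and drop the index $i$. For $a\in\mathcal A$ we have $s_a\le1/(2\sigma^2)$, so $\tau_a^2\ge\sigma^2/2$.

*The features.* For $a\notin\mathcal A$, set $\zeta_a=0$ and $\mu_a=\nu_a$. For $a\in\mathcal A$, take fresh standard Gaussians $\xi_a\in\mathbb R$ and $\xi'_a\in\mathbb R^{m^2}$, and put
$$g_a=-\frac\rho{\tau_a^2}(\nu_a-\hat\nu_a)+\sqrt{1-\frac{\rho^2}{\tau_a^2}}\;\xi_a,\qquad\mu_a=\nu_a+\rho g_a,$$
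$$\zeta_a=\begin{cases}g_av+(I-vv^\top)\xi'_a,&a\ne J,\\ \|\xi'_a\|_2\,v,&a=J.\end{cases}$$
Given $\mathcal G_i$, the pair $(\nu_a,g_a)$ is Gaussian with $\mathrm{Var}(g_a)=1$ and $\mathrm{Cov}(\nu_a,g_a)=-\rho$. Hence, for $a\in\mathcal A$,
$$\mu_a\sim\mathcal N(\hat\nu_a,\tau_a^2-\rho^2)\ \text{ is independent of }g_a. \tag{15}$$

*The invariant persists.* The next value of $\nu_a$ is $\mu_a$ for $a\in\mathcal A\setminus\{J\}$, and is $\nu_a$ otherwise. Condition on $\mathcal G_i$, $J$, $v$ and all $\zeta_a$. This reveals $g_a$ only for $a\in\mathcal A\setminus\{J\}$. By (15), the next values are independent Gaussians with means $\hat\nu_a$ and variances $\tau_a^2-\rho^2$ or $\tau_a^2$. They are also independent of the later $v$'s.

Each pull observes one of these values, up to a known shift, with unit Gaussian noise. It adds one to that arm's precision. With (13), this proves the invariant for the next phase. The update of $(\hat\nu_a,\tau_a^2)$ uses only the record of arm $a$, and all auxiliary variables can be drawn at the outset. So the rule is local.

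*Condition (S2).* Put $g_0=g_J$ if $J\in\mathcal A$, and $g_0=0$ otherwise. Condition on $\mathcal G_i$ and on $J=j\in\mathcal A$. The vector $\zeta_j$ has a uniform direction and an independent chi-distributed length, so it is standard Gaussian. Given $v$ and $\zeta_j$, the other $\zeta_a$ with $a\in\mathcal A$ are independent standard Gaussians.

By (15), the three objects $\mu$, $(\zeta_a)_{a\in\mathcal A}$ and $g_0$ are independent, and their joint law does not depend on $j$. Let $\mathcal K$ be generated by these objects, $\mathcal G_i$ and the event $\{J\in\mathcal A\}$. On this event, $J$ is uniform on $\mathcal A$ given $\mathcal K$. The expected rewards are $\mu+D^J$, where
$$D^j_a=\rho\left(\|\zeta_j\|_2-g_0\right)1\{a=j\}.$$

Passing from $\nu_a$ to $\mu_a$, or to the next value of $\nu_a$, keeps the conditional mean and does not increase the conditional Gaussian variance. By induction over phases, $\mathbb Ee^{\lambda\mu_a}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Since $\Delta^2=m\sigma^2/16$,
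$$\mathbb P\left(\max_a|\mu_a|>\Delta/8\right)\le2Le^{-m/2048}.$$
The other parts of (12) hold if $|g_0|\le m/16$ and $|\|\zeta_j\|_2-m|\le m/16$ for all $j\in\mathcal A$. This fails with probability $O(Le^{-cm^2})$ for an absolute $c>0$. Let $E$ be the event that $J\in\mathcal A$ and (12) holds. Since $\mathbb P(J\in\mathcal A)\ge1/2$, a large $C_0$ gives $\mathbb P(E)\ge3/8$.

*Condition (S1).* We have $\|\theta^*\|_2=1$ and $\sigma^2\le1/(4d)$. Outside an event of probability $2Le^{-2d}+O(mLe^{-cm^2})$, all $|b^*_a|\le1$ and all $\|\zeta_{i,a}\|_2\le2m$. Every feature then has squared norm at most $4\rho^2m^4=\sigma^2m^3/4\le1$. So (S1) holds for large $C_0$, and Lemma 6.1 applies. □

### 6.2 Lower Bound with an Intermediate Number of Arms

Without biases, hiding one arm among more than $d$ gains little, because the other arms reveal its direction. We use the biases to cancel this information.

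**Lemma 6.3.** *There is an absolute constant $d_0$ such that, if $d_0\le d\le L\le d^{4/3}$ and $T\ge d^2$, then*
$$\mathrm R^*(d,L,T)\ge\frac1{1024}\,d^{1/2}L^{1/4}\sqrt T.$$

*Proof.* Put
$$m=\lceil d/\sqrt L\rceil,\qquad k=\lceil d/2\rceil,\qquad\sigma^2=\frac d{8T},\qquad\Delta=\frac{\rho k}{\sqrt d}.$$
Since $d/\sqrt L\le m\le2d/\sqrt L$, we have $n\Delta^2\le L/128$ and $\Delta\ge d^{1/2}L^{1/4}/(32\sqrt T)$. Draw $\psi=(\theta^*,b^*)\sim\mathcal N(0,\sigma^2I_{d+L})$. After any phase containing a feature of norm above one, the rule *stops* and displays only zeros. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $L$, $T$ and the agent.

*The invariant.* Let $\mathcal G_i$ be generated by the observations before phase $i$ and by the rule's draws $(J,\zeta,g_0)$ in earlier phases. Let $G$ be the sum of $x_{t,a_t}x_{t,a_t}^\top$ over the earlier steps. Until the rule stops, we maintain that $\psi\sim\mathcal N(\hat\psi,\Sigma)$ given $\mathcal G_i$, with
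$$\Sigma^{-1}\preceq\Lambda:=\frac1{\sigma^2}\left(1+\frac{i-1}{2m}\right)I+2\,\mathrm{diag}(G,s_1,\dots,s_L). \tag{16}$$
This holds for $i=1$.

Since $\mathrm{tr}\,G\le T$, there are $k$ orthonormal eigenvectors of $G$ with eigenvalues at most $2T/d$. Let $P$ project onto their span, let $I_{\mathcal A}$ be the coordinate projection onto $\mathcal A$, and put $Q=\mathrm{diag}(P,I_{\mathcal A})$. Then $Q$ commutes with $\Lambda$. Because $L\ge d$, the eigenvalues of $\Lambda$ on the range of $Q$ are at most $3/(2\sigma^2)+4T/d=2/\sigma^2$. Applying (13) in a common eigenbasis gives
$$\Sigma-\rho^2Q\succeq\Lambda^{-1}-\rho^2Q\succeq\left(\Lambda+\frac I{2m\sigma^2}\right)^{-1}. \tag{17}$$

*The features.* Given $\mathcal G_i$, consider the following independent variables: $J$ uniform on $\mathcal A$, $g_0\sim\mathcal N(0,1)$, and $\zeta_a\sim\mathcal N(0,P)$ for $a\in\mathcal A$. Set $\zeta_a=0$ for $a\notin\mathcal A$. For $j\in\mathcal A$ define
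$$g^j_j=g_0,\qquad g^j_a=\frac{\langle\zeta_a,\zeta_j\rangle}{\|\zeta_j\|_2}\ \ (a\ne j),\qquad H^j=\left(\zeta_j,\ -\sqrt{k/d}\;g^j\right)\in\mathbb R^{d+L}.$$
Given $\zeta_j$, the entries $(g^j_a)_{a\in\mathcal A}$ are independent standard Gaussians. So each $H^j$, and hence $H^J$, has law $\mathcal N(0,C)$, where $C=\mathrm{diag}(P,(k/d)I_{\mathcal A})\preceq Q$.

By (17), we can take a further independent variable $\psi'=(\theta',b')\sim\mathcal N(\hat\psi,\Sigma-\rho^2C)$. Then $\psi'+\rho H^J$ has the same conditional law as $\psi$. The rule draws $(J,\zeta,g_0)$ from its conditional law given $\psi'+\rho H^J=\psi$, and displays $x_a=\zeta_a/\sqrt d$. Given $\mathcal G_i$, all variables then have the joint law just described, and $\psi=\psi'+\rho H^J$.

*The invariant persists.* Given $\mathcal G_i$ and $(J,\zeta,g_0)$, the vector $\psi$ is Gaussian with covariance $\Sigma-\rho^2C$. By (17), its precision is at most $\Lambda+I/(2m\sigma^2)$. Let $\mathbf e_a$ be the $a$-th unit vector. A pull of arm $a$ adds
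$$(x_a,\mathbf e_a)(x_a,\mathbf e_a)^\top\preceq2\,\mathrm{diag}(x_ax_a^\top,\mathbf e_a\mathbf e_a^\top)$$
to the precision. This proves (16) for the next phase.

*Condition (S1).* Each of at most $mL$ vectors $\zeta_a$ has squared norm above $d$ with probability $e^{-\Omega(d)}$. Also $\sigma^2\le1/(8d)$. So, with probability $1-o(1)$, the constraints (1) hold and the rule never stops.

*Condition (S2).* Let $\mathcal K$ be generated by $\mathcal G_i$, $\psi'$, $\zeta$ and $g_0$. Given $\mathcal K$, the index $J$ is uniform on $\mathcal A$. The expected rewards are $\mu+D^J$, where $\mu_a=\langle\theta',x_a\rangle+b'_a$ and
$$D^j_j=\frac\Delta k\left(\|\zeta_j\|_2^2-\sqrt k\,g_0\right),\qquad D^j_a=\frac\Delta k\left(\|\zeta_j\|_2-\sqrt k\right)g^j_a\quad(a\ne j).$$
The term $-\sqrt k$ in the second formula is the cancellation provided by the biases.

Put $u=4\sqrt{\ln d}$. With probability $1-o(1)$, all $|g^j_a|\le u$ and all $|\|\zeta_j\|_2-\sqrt k|\le u$. In that case $D^j_j=(1+o(1))\Delta$, and $|D^j_a|\le\Delta u^2/k$ for $a\ne j$. Since $Lu^4/k^2=o(1)$, both conditions on $D$ in (12) hold for large $d$.

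It remains to bound $\mu$. Set $\psi'=\psi$ if the rule has stopped. Then $\psi'=\mathbb E[\psi\mid\mathcal G_i,\psi']$ in all cases. Jensen's inequality gives $\mathbb E\|\theta'\|_2^2\le d\sigma^2$ and $\mathbb Ee^{\lambda b'_a}\le e^{\lambda^2\sigma^2/2}$. By Markov's inequality, $\|\theta'\|_2^2\le4d\sigma^2$ with probability at least $3/4$.

Given $\mathcal G_i$ and $\psi'$, each $\langle\theta',x_a\rangle$ is a centered Gaussian with variance at most $\|\theta'\|_2^2/d$. Hence $\max_a|\mu_a|\le3u\sigma$ with probability at least $3/4-o(1)$. Finally, $\sigma/\Delta\le8\sqrt{m/d}=O(L^{-1/4})$, so $3u\sigma\le\Delta/8$ for large $d$.

Let $E$ be the event that the rule has not stopped and (12) holds. Then $\mathbb P(E)\ge3/8$ for large $d_0$, and Lemma 6.1 applies. □

### 6.3 The Minimax Regret

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $L\ge2$ and $T\ge d(d+L)$,*
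$$\frac c{\sqrt{\ln L}}\ \le\ \frac{\mathrm R^*(d,L,T)}{\left(d^{1/2}L^{1/4}+d^{1/6}L^{1/2}\right)\sqrt T}\ \le\ C\ln^{3/2}T .$$
*If $d\ge C\ln^3L$, the left side can be replaced by $c$. If $L\ge d^{4/3}$, the same bounds hold when only local rules are allowed.*

*Proof.* The upper bound is Theorem 5.1, since $L\le T$. For the lower bound, the first term of $\Gamma$ is the larger one exactly when $L\le d^{4/3}$. Enlarge $C_0$ so that $C_0\ln^32\ge\max\{d_0,8\}$. There are three cases.

*Case $L\le d$.* Theorem 1 of Jin [2026] states that, for $2\le L\le d$ and $T\ge d^2$, the minimax regret is $\Omega(L^{1/4}\sqrt{dT})$ with zero biases, standard Gaussian noise, and a slope and responsive features in the unit ball. These environments belong to our class.

*Case $L>d\ge C_0\ln^3L$.* Use Lemma 6.3 if $L<d^{4/3}$, and Lemma 6.2 otherwise. Either gives $\Omega(\Gamma\sqrt T)$.

*Case $L>d$ and $d<C_0\ln^3L$.* Here $\Gamma=O(\sqrt{L\ln L})$. With zero features, our class contains all $L$-armed bandits with means in $[0,1]$ and standard Gaussian noise. For $T\ge L-1$, their minimax regret is at least $\sqrt{(L-1)T}/27$ [Lattimore and Szepesvári, 2020, Theorem 15.2].

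For $L\ge d^{4/3}$ we used only Lemma 6.2 and zero features, and both rules are local. □

## 7 Conclusions

With responsive features, the minimax regret of the semi-parametric contextual bandit is $(d^{1/2}L^{1/4}+d^{1/6}L^{1/2})\sqrt T$ up to logarithmic factors. No algorithm attains the additive rate $\sqrt{dT}+\sqrt{LT}$, even when every arm responds only to its own record. Moving averages and a two-rate estimate of the arm levels, combined with repairs, attain the optimal rate. We leave open the exact logarithmic factors, the Top-$K$ problem, and whether the optimal rate can be attained in polynomial time.
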